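\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{Backlog-Monotone Transmission Scheduling for Time-Correlated Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A millimeter-wave transmitter that learns of blockages only through ACK/NACK feedback must weigh the delay of its queued packets against the cost of attempts that may fail. Dutta, Saha, Singh and Shroff modeled this trade-off over a Gilbert-Elliott channel as a partially observable Markov decision process (POMDP). Their main theorem states that, at each queue length, an optimal policy is given by thresholds on the belief that the channel is good. They left open whether the threshold is monotone in the queue length. For transmitters that send at most one packet per slot, we prove that it is. An optimal policy is described by a single non-increasing switching curve, under both the discounted and the average cost, with batch arrivals and either sign of channel correlation. We also find the exact asymptotics of the average-cost curve. The restriction to one packet per slot is sharp. For every larger packet limit and every transmission cost, we construct a system in which no threshold policy is optimal, so the earlier theorem needs additional hypotheses. We prove two corrected versions for multi-packet transmitters, and show that monotonicity in the queue length can fail for such transmitters even with a linear cost.
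\end{abstract}

\begin{IEEEkeywords}
Gilbert-Elliott channel, queueing delay, partially observable Markov decision process, threshold policy, switching curve.
\end{IEEEkeywords}

\section{Introduction}
Millimeter-wave links offer the data rates that low-latency applications need, but an obstacle can interrupt such a link for many consecutive slots. Continual probing is expensive, so the transmitter often knows only the outcomes of its own past attempts. An attempt then has two uses: it may deliver packets, and it shows whether the link is blocked.

Dutta, Saha, Singh and Shroff~\cite{DSSS} studied this situation for a queue served over a two-state Markov channel. The scheduler attempts up to $M_d$ packets per slot and minimizes the average of the queue length plus a transmission cost. Its state consists of the queue length $q$ and the belief $b$ that the channel is good. Theorem~2 of~\cite{DSSS} states that some optimal policy is non-decreasing in $b$ for each fixed $q$. It does not relate the decisions at different queue lengths. In simulations with $M_d=1$ the authors found a threshold that decreases with $q$, and they left a proof for future work~\cite[Sec.~IV-B]{DSSS}.

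The difficulty lies in the information that an attempt provides.
\begin{itemize}
\item The value of this information vanishes at $b=0$ and at $b=1$, and is concave in between. The advantage of transmitting therefore need not be monotone in $b$.
\item The value of this information also depends on $q$, through future decisions that are themselves unknown. Convexity of the value function in $q$, the usual route to a monotone policy, does not control it.
\end{itemize}

\subsection{Our Contributions}
Let $c_1$ be the cost of attempting one packet, and let $\epsilon$ be the largest possible service rate minus the arrival rate.
\begin{itemize}
\item For $M_d=1$ we prove that an optimal policy is monotone in $q$ and $b$ jointly (Theorems~\ref{th:disc} and~\ref{th:avg}). It transmits exactly when $q\ge1$ and $b\ge\tau(q)$, where $\tau$ is non-increasing. This answers the question of~\cite{DSSS}, for positively and negatively correlated channels alike. Under the average cost we also show that $\tau(q)\le\epsilon c_1/q$ and $q\tau(q)\to\epsilon c_1$.
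\item For every $M_d\ge2$ and every transmission cost, we give a system that satisfies the assumptions of~\cite{DSSS} and has no optimal threshold policy (Theorem~\ref{th:neg}). Thus \cite[Theorem~2]{DSSS} holds for all channels and arrival laws if and only if $M_d=1$. Two further examples show that the threshold property can fail at a non-empty queue, and that monotonicity in $q$ can fail for $M_d=2$ with a linear cost.
\item For arbitrary $M_d$ we prove the threshold property at all $q\ge\epsilon c_1$. We prove it at every $q$ when the arrivals are Bernoulli, the cost is convex and the channel correlation is non-negative (Theorem~\ref{th:multi}).
\end{itemize}

\subsection{Related Literature}
When no channel state is hidden, monotonicity in the queue length follows from convexity of the value function; see, for example,~\cite{CCLS,Borkar}. For Gilbert-Elliott channels observed through feedback, belief thresholds are known for the transfer of a fixed file~\cite{JK}, for a transmitter that always has data~\cite{LZ,NM}, and for the age of information~\cite{YBS,Wang}. Models with a separate sensing action, which lead to several thresholds, appear in~\cite{LT,AEG}. None of these partially observed models has a data queue fed by random arrivals.

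Thresholds that are monotone in a second state variable were obtained recently for restart problems~\cite{APZ} and for sensor scheduling over a hidden Markov channel~\cite{MS}. In both works the cost-to-go of the active action does not depend on the state, so a monotone value function yields a monotone policy. In our problem the cost-to-go of an attempt depends on both $q$ and $b$.

We borrow several ideas. The reduction of a queue that falls by at most one per step to a family of one-level problems is due to Stidham and Weber~\cite{SW}. Our use of log-concavity is inspired by the theorem of Barlow, Hunter and Proschan~\cite{BHP} that optimal inspection intervals shrink when the lifetime density is log-concave. The induction for Theorem~\ref{th:multi}(b) adapts an inequality of Yao, Bedewy and Shroff~\cite[Lemma~1(c)]{YBS}. The ordering of the non-zero actions in Theorem~\ref{th:multi} is the argument of~\cite[Proposition~2]{DSSS}. We pass to the average cost by Sennott's method~\cite{Sennott}.

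\emph{Notation}: $\bZ_+=\{0,1,\dots\}$ and $x^+=\max\{x,0\}$. A function on $\bZ_+$ is concave if its increments are non-increasing, and convex if they are non-decreasing.

\section{Problem Formulation}
\subsection{System Model}
We use the model of~\cite{DSSS}. The arrivals $A(t)\in\{0,\dots,M_a\}$ are i.i.d., with $\alpha_i=\bP(A(t)=i)$ and mean $\lambda$. The channel $s(t)\in\{0,1\}$ is an independent Markov chain with transition probabilities $p_{ij}$ and stationary law $(\mu_0,\mu_1)$. State $1$ is the good state, and $\rho:=p_{11}-p_{01}$ is the correlation. In slot $t$ the scheduler attempts $u(t)\in\{0,\dots,M_d\}$ packets, and
\[
Q(t+1)=\big(Q(t)-u(t)s(t)\big)^++A(t).
\]
As in~\cite{DSSS}, every action is available at every queue length, and $s(t)$ is revealed exactly when $u(t)\ge1$. Action $u$ costs $c_u:=\kappa c(u)$, where $\kappa>0$ is a weight. We write $\bar c:=c_{M_d}$. The following assumption is in force throughout.

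\begin{assumption}\label{as:basic}
$0=c_0<c_1<\dots<c_{M_d}$, and $0<p_{01},p_{11}<1$.
\end{assumption}

\subsection{POMDP Formulation}
Let $b(t)$ be the conditional probability that $s(t)=1$ given the past observations. The next belief is $p_{11}$ after an ACK, $p_{01}$ after a NACK, and $\cT b(t)$ after an idle slot, where
\[
\cT b:=p_{01}+\rho b .
\]
We allow all states $(q,b)\in\bZ_+\times[0,1]$. From slot $1$ on, the belief lies in the closed interval $\cH$ with endpoints $p_{01}$ and $p_{11}$. Put $b^\star:=\max\{p_{01},p_{11}\}$. The problem is
\begin{equation}\label{eq:avg}
\min_\pi\ \limsup_{T\to\infty}\frac1T\,\bE_\pi\sum_{t=0}^{T-1}\big(Q(t)+c_{u(t)}\big).
\end{equation}
The operator $P$ averages over the arrivals: $P\phi(q):=\sum_i\alpha_i\phi(q+i)$. On functions of $(q,b)$ it acts on the first argument.

\section{Monotone Structure of Optimal Policy}\label{sec:structure}
\begin{definition}
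A stationary deterministic policy $\pi$ is of \emph{threshold type at $q$} if $\pi(q,\cdot)$ is non-decreasing. It is of \emph{threshold type} if this holds at every $q$.
\end{definition}
This is the notion used in~\cite{DSSS}, except that we impose no convention at the endpoints of the decision intervals. We treat the discounted cost first, then the average cost, and then multi-packet transmitters.

\subsection{Discounted POMDP}\label{sec:disc}
Fix $\beta\in(0,1)$, and let $J(q,b)$ be the least value of $\bE\sum_t\beta^t(Q(t)+c_{u(t)})$. It differs by a bounded function from the cost of never transmitting,
\[
J_{\rm idle}(q):=\frac{q}{1-\beta}+\frac{\beta\lambda}{(1-\beta)^2}.
\]
The usual contraction theory of dynamic programming therefore applies. Define
\begin{equation}\label{eq:w}
w(q,b):=\beta PJ(q,\cT b),
\end{equation}
and
\begin{equation}\label{eq:defs}
\begin{gathered}
V(q):=w(q,1),\qquad Z_u(q):=V(q)-V((q-u)^+),\qquad z(q):=Z_1(q),\\
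I(q,b):=w(q,b)-b\,w(q,1)-(1-b)\,w(q,0).
\end{gathered}
\end{equation}
Thus $V(q)$ is the future cost after an ACK that leaves $q$ packets, $z(q)$ is the saving from one delivery, and $I$ is the value of learning the current channel state. The dynamic programming equation reads
\begin{equation}\label{eq:dp}
\begin{gathered}
J(q,b)=q+w(q,b)+\min_uD_u(q,b),\\
D_0:=0,\qquad D_u(q,b):=c_u-bZ_u(q)-I(q,b)\quad(u\ge1).
\end{gathered}
\end{equation}
We call an action that attains this minimum a \emph{minimizer}. A policy that uses only minimizers is optimal.

Value iteration preserves concavity in $b$ and monotonicity in $q$, so $J$ is concave in $b$ and non-decreasing in $q$ \cite[Lemmas~2 and~3]{DSSS}. Hence $I\ge0$ and $0=Z_0\le Z_1\le\dots\le Z_{M_d}$. Each $D_u(q,\cdot)$ is convex, and it is continuous on $[0,1]$ because $\cH\subset(0,1)$.

Let $\Psi(q,b):=J(q,b)-bJ(q,1)-(1-b)J(q,0)$ and $m(q):=\max_{u\ge0}(Z_u(q)-c_u)$. From~\eqref{eq:w}--\eqref{eq:dp},
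\begin{align}
\Psi(q,b)&=b\,m(q)+\min\Big\{I(q,b),\ \min_{u\ge1}\big(c_u-bZ_u(q)\big)\Big\},\label{eq:psi}\\
I(q,b)&=\beta\big[P\Psi(q,\cT b)-bP\Psi(q,p_{11})-(1-b)P\Psi(q,p_{01})\big].\label{eq:I}
\end{align}
If $m(q)$ is attained at some $u\ge1$, then~\eqref{eq:psi} gives $\Psi(q,b)\le(1-b)c_u$. Otherwise $m(q)=0$ and $\Psi(q,b)\le c_1$. Consequently
\begin{equation}\label{eq:bounds}
0\le\Psi\le\bar c,\qquad 0\le I\le\beta\bar c .
\end{equation}

\begin{theorem}\label{th:disc}
Let $M_d=1$ and $\beta\in(0,1)$. If $\rho<0$, suppose also that $\lambda\le1$. Then idling is the only minimizer at $q=0$. There are numbers $\tau_\beta(1)\ge\tau_\beta(2)\ge\cdots$ such that, for $q\ge1$, transmitting is a minimizer at $(q,b)$ if and only if $b\ge\tau_\beta(q)$. If $\beta b^\star>(1-\beta)c_1$, then $\tau_\beta(1)\le b^\star$.
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:bounds}, $D_1(0,b)\ge(1-\beta)c_1>0$, which is the first claim. Put $r:=\beta/(1-\beta)$ and $Y^\star:=J_{\rm idle}-J$. Then $Y^\star(0,b)=\beta PY^\star(0,\cT b)$. For $q\ge1$, equation~\eqref{eq:dp} says that $X=Y=Y^\star$ satisfies
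\begin{equation}\label{eq:aux}
\begin{aligned}
Y(q,b)&=\max\{\beta PY(q,\cT b),\,L(q,b)\},\\
L(q,b)&=-c_1+b\,[r+v(q-1)]+(1-b)\,\beta PX(q,p_{01}),
\end{aligned}
\end{equation}
where $v(q):=\beta PY(q,p_{11})$ for $q\ge0$. These equations form a contraction, so they determine $Y^\star$.

If $rb^\star\le c_1$, their solution is $Y^\star(q,b)=(rb-c_1)^+\mathbf 1\{q\ge1\}$, which vanishes for $b\in\cH$. Then $D_1(q,b)=c_1-rb$ for $q\ge1$, and we take $\tau_\beta\equiv c_1/r$. From now on suppose that $rb^\star>c_1$.

We study an \emph{auxiliary system} with a real parameter $a$. It consists of~\eqref{eq:aux} for all $q\ge0$, with
\[
v(-1):=a,\qquad X:=Y\ \text{ if }\rho\ge0,\qquad X:=L\ \text{ if }\rho<0 .
\]
The first choice places a fictitious packet in the empty queue. The last one forces a retransmission after each NACK, which will turn out to be optimal when $\rho<0$. Updating first $L$ and then $Y$ by~\eqref{eq:aux} is a $\beta$-contraction on bounded pairs $(Y,L)$, so the system has a unique bounded solution. For this solution put
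\[
\Delta(q,b):=\beta PY(q,\cT b)-L(q,b),\qquad \Gamma:=\Delta^+=Y-L .
\]
The rest of the argument is divided into four propositions.

\begin{proposition}\label{pr:aux}
The parameter $a$ can be chosen so that the following hold.
\begin{enumerate}
\item[(i)] $\Delta(0,\cdot)\ge0$ on $\cH$, and $\Delta(0,b^\circ)=0$ for some $b^\circ\in\cH$.
\item[(ii)] The sequence $e(q):=v(q)-v(q-1)$, $q\ge0$, is non-negative, non-increasing and convex.
\item[(iii)] If $X(q,p_{01})=Y(q,p_{01})$ for all $q\ge1$, then $Y=Y^\star$ on $\bZ_+\times\cH$, and $\Delta(q,b)=D_1(q,b)$ for all $q\ge1$ and $b\in[0,1]$.
\end{enumerate}
\end{proposition}
\begin{proof}
Iterating the contraction from zero shows that $Y(q,b)$ and $L(q,b)$ are convex, non-decreasing and $1$-Lipschitz in $a$. So $\Phi(a):=v(0)$ is convex, non-decreasing and $\beta$-Lipschitz. Let $a_\infty$ be its fixed point. The shifted pair $(Y,L)(\cdot+1,\cdot)$ solves the auxiliary system with parameter $\Phi(a)$. By uniqueness,
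\begin{equation}\label{eq:phi}
v(q)=\Phi(v(q-1)),\qquad q\ge0 .
\end{equation}

(i) The function $d(a):=\min_{b\in\cH}\Delta(0,b)$ is continuous. The minimum exists because $Y$ is convex in $b$, hence continuous on $\cH$. We have $Y\ge0$, since $Y$ is bounded and $Y(q,b)\ge\beta PY(q,\cT b)$. As $a\to-\infty$, $X$ stays bounded above, so $L(0,\cdot)\to-\infty$ uniformly on $\cH$. Thus $d(a)>0$ for very negative $a$.

At $a=a_\infty$ the solution does not depend on $q$. Suppose that $d(a_\infty)\ge0$. Then $Y(b)=\beta Y(\cT b)$ on $\cH$. This gives $Y=0$ and $L\le0$ on $\cH$, and $v\equiv0$. But then~\eqref{eq:aux} shows that $L(b^\star)$ equals $rb^\star-c_1$ if $\rho\ge0$, and $(rb^\star-c_1)/(1-\beta p_{00})$ if $\rho<0$. Both are positive, a contradiction. So $d(a_\infty)<0$, and we fix $a<a_\infty$ with $d(a)=0$.

(ii) Since $a<a_\infty$, we have $e(0)=\Phi(a)-a>0$. As long as $e(q)>0$, \eqref{eq:phi} gives $e(q+1)=\theta_qe(q)$, where $\theta_q\in[0,\beta]$ is the slope of the chord of $\Phi$ over $[v(q-1),v(q)]$. These slopes are non-decreasing because $\Phi$ is convex. Once $e$ vanishes, it remains zero. Hence both $e(q)$ and $e(q)-e(q+1)=(1-\theta_q)e(q)$ are non-negative and non-increasing.

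(iii) By (i) and the hypothesis, $Y$ satisfies the equations of $Y^\star$ on $\bZ_+\times\cH$. They involve no belief outside $\cH$ and form a contraction there, so $Y=Y^\star$ on that set. For $q\ge1$, $\Delta(q,b)$ and $D_1(q,b)$ are the same expression in these values.
\end{proof}

\begin{proposition}\label{pr:G}
There is a bounded, concave and non-decreasing function $G$ on $\bZ_+$ such that
\begin{equation}\label{eq:key}
\Delta(q,b)=-b\,G(q)+(1-b)K(q)+\beta P\Gamma(q,\cT b),
\end{equation}
where $K(q)=c_1-\beta P\Gamma(q,p_{01})$ if $\rho\ge0$, and $K(q)=c_1$ if $\rho<0$.
\end{proposition}
\begin{proof}
Let $f(q):=r+v(q-1)$ and
\[
g(q):=f(q)-\beta Pf(q)=(1-\beta)f(q)-\beta\sum_i\alpha_i\sum_{j=0}^{i-1}e(q+j).
\]
By Proposition~\ref{pr:aux}(ii), $f$ and $g$ are concave and non-decreasing. Put $U:=f-Y$ and $R:=f-\beta PX(\cdot,p_{01})$. Then $f-L=c_1+(1-b)R$, and~\eqref{eq:aux} becomes
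\begin{align*}
U(q,b)&=\min\{g(q)+\beta PU(q,\cT b),\ c_1+(1-b)R(q)\},\\
R(q)&=\begin{cases}g(q)+\beta PU(q,p_{01}),&\rho\ge0,\\ g(q)+\beta c_1+\beta p_{00}PR(q),&\rho<0.\end{cases}
\end{align*}
With $g$ held fixed, updating first $R$ and then $U$ is a $\beta$-contraction. It preserves the property of being concave and non-decreasing in $q$. So $R$ has this property, and therefore so does
\[
G:=g+\beta p_{10}PR-(1-\beta)c_1 .
\]
Now $\Delta=c_1+(1-b)R-g-\beta PU(\cdot,\cT b)$. Substitute $U=c_1+(1-b)R-\Gamma$ and $1-\cT b=p_{10}+\rho(1-b)$. This gives~\eqref{eq:key} with $K=R-\beta\rho PR-G$.

To identify $K$, set $b=0$. Equation~\eqref{eq:key} gives $K(q)=\Delta(q,0)-\beta P\Gamma(q,p_{01})$, and~\eqref{eq:aux} gives $\Delta(q,0)=c_1+\beta P(Y-X)(q,p_{01})$. Finally, $Y-X$ is $0$ if $\rho\ge0$ and $\Gamma$ if $\rho<0$.
\end{proof}

For $\rho\ge0$, the function $\Gamma$ enters~\eqref{eq:key} with both signs, which blocks a direct induction. We divide by $G$ and control differences in $b$ as well.

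\begin{proposition}\label{pr:pos}
If $\rho\ge0$, then $G>0$, and $\Gamma(q,b)/G(q)$ is non-increasing in $q$ and in $b$.
\end{proposition}
\begin{proof}
\emph{Positivity.} Proposition~\ref{pr:aux}(iii) applies, since $X=Y$. So $\Delta=D_1\le c_1$ for $q\ge1$, and
\[
\Delta(0,b)=c_1-b\,(r-e(0))-I(0,b).
\]
At $b=b^\circ$ this and~\eqref{eq:bounds} give $r-e(0)>0$. Hence $\Gamma\le c_1$ everywhere, and $K\ge(1-\beta)c_1$. Equation~\eqref{eq:key} at $(0,b^\circ)$ now gives $G(0)>0$, so $G>0$.

\emph{An iteration that converges to $\Gamma$.} For bounded $\Gamma'$ put
\[
\cM\Gamma'(q,b):=-bG(q)+(1-b)\big[c_1-\beta P\Gamma'(q,p_{01})\big]+\beta P\Gamma'(q,\cT b),
\]
so that $\Gamma=(\cM\Gamma)^+$. On bounded pairs $(W,\ell)$ with $\ell$ affine in $b$, consider the map
\begin{align*}
\ell'(q,b)&=b\,[G(q)+\beta P\ell(q,p_{11})]+(1-b)[\beta PW(q,p_{01})-c_1],\\
W'(q,b)&=\max\{\beta PW(q,\cT b),\,\ell'(q,b)\}.
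\end{align*}
It is a $\beta$-contraction. Since $\ell(q,\cT b)=b\ell(q,p_{11})+(1-b)\ell(q,p_{01})$, it satisfies $W'-\ell'=(\cM(W-\ell))^+$. Starting it from $(\Gamma_0,0)$ shows that the iterates $\Gamma_{n+1}=(\cM\Gamma_n)^+$ converge to a limit that does not depend on $\Gamma_0$. The choice $\Gamma_0=\Gamma$ shows that this limit is $\Gamma$.

\emph{An invariant class.} Let $\cK$ be the set of functions $\phi\ge0$ on $\bZ_+$ for which $\phi/G$ is non-increasing. It contains $G$ and the non-negative constants. It is closed under non-negative combinations, minima, pointwise limits, and the maps $\phi\mapsto(\phi-bG)^+$. It is also closed under $P$. Indeed,
\[
\frac{P\phi(q)}{G(q)}=\sum_i\alpha_i\,\frac{\phi(q+i)}{G(q+i)}\cdot\frac{G(q+i)}{G(q)},
\]
and the last ratio is non-increasing in $q$ because $G$ is positive and concave, hence log-concave.

Start from $\Gamma_0\equiv c_1$. We claim that for all $n$ and all $b\le b'$,
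\begin{equation}\label{eq:class}
\Gamma_n(\cdot,0)=c_1,\qquad \Gamma_n(\cdot,b)\in\cK,\qquad \Gamma_n(\cdot,b)-\Gamma_n(\cdot,b')\in\cK .
\end{equation}
This is clear for $n=0$. Assume it for $n$, and write $F_b:=\cM\Gamma_n(\cdot,b)$. Then
\[
K_n:=c_1-\beta P\Gamma_n(\cdot,p_{01})=(1-\beta)c_1+\beta P\big[\Gamma_n(\cdot,0)-\Gamma_n(\cdot,p_{01})\big]\in\cK .
\]
It follows that $F_b^+\in\cK$, and clearly $F_0=c_1$. Since $\cT b\le\cT b'$,
\[
F_b-F_{b'}=(b'-b)(G+K_n)+\beta P\big[\Gamma_n(\cdot,\cT b)-\Gamma_n(\cdot,\cT b')\big]\in\cK .
\]
In particular $F_b\ge F_{b'}$, and so
\[
F_b^+-F_{b'}^+=\min\{F_b^+,\,F_b-F_{b'}\}\in\cK .
\]
This proves~\eqref{eq:class} for $n+1$. The proposition follows on letting $n\to\infty$.
\end{proof}

\begin{proposition}\label{pr:negcorr}
If $\rho<0$ and $\lambda\le1$, then $\Delta(q+1,b')\le\Delta(q,b)$ for all $q\ge0$ and $b\le b'$.
\end{proposition}
\begin{proof}
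Put $S:=G+c_1$. Equation~\eqref{eq:key} reads $\Delta=c_1-bS+\beta P\Delta^+(\cdot,\cT b)$, which is a contraction in $\Delta$. At $(0,b^\circ)$ it gives $S(0)>0$. Since $S$ is concave and non-decreasing,
\begin{equation}\label{eq:PS}
PS(q)\le S(q)+\lambda\,[S(q+1)-S(q)]\le S(q+1).
\end{equation}
Let $\Delta_n$ be the iterates of the contraction, with $\Delta_0=0$. We show that for all $q$, $b$ and $b'$,
\begin{equation}\label{eq:two}
\Delta_n(q+1,b')-\Delta_n(q,b)\le(b-b')^+S(q).
\end{equation}
This is clear for $n=0$. If it holds for $\Delta_n$, then it holds for $\Delta_n^+$. Since $(\cT b-\cT b')^+=|\rho|(b'-b)^+$, we obtain from~\eqref{eq:PS} that
\[
\Delta_{n+1}(q+1,b')-\Delta_{n+1}(q,b)\le bS(q)-b'S(q+1)+(b'-b)^+S(q+1).
\]
If $b'\ge b$, the right side equals $b[S(q)-S(q+1)]\le0$. If $b'<b$, it is at most $(b-b')S(q)$. This proves~\eqref{eq:two}, and we let $n\to\infty$.
\end{proof}

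We can now finish the proof of the theorem. By Propositions~\ref{pr:pos} and~\ref{pr:negcorr}, for either sign of $\rho$,
\begin{equation}\label{eq:up}
\Delta(q,b)\le0\ \text{ and }\ b'\ge b\quad\Longrightarrow\quad\Delta(q+1,b')\le0 .
\end{equation}
Starting from $(0,b^\circ)$, we get $\Delta(q,b)\le0$ for all $q\ge1$ and $b\ge b^\circ$. If $\rho<0$, then $p_{01}=b^\star\ge b^\circ$, so $L(q,p_{01})=Y(q,p_{01})$ for $q\ge1$. Thus Proposition~\ref{pr:aux}(iii) applies in both cases, and $D_1=\Delta$ for $q\ge1$.

For such $q$, the set $\{b:D_1(q,b)\le0\}$ is closed and convex, and it contains $[b^\star,1]$. It is therefore an interval $[\tau_\beta(q),1]$ with $\tau_\beta(q)\le b^\star$. By~\eqref{eq:up}, these intervals grow with $q$.
\end{IEEEproof}

\subsection{Optimal Policy for the Average Cost Problem}\label{sec:avg}
\begin{assumption}\label{as:stab}
$\epsilon:=M_d\mu_1-\lambda>0$.
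\end{assumption}
In~\cite{DSSS} it is also assumed that $\alpha_1,\dots,\alpha_{M_d}>0$. Our positive results do not need this, and our counterexamples satisfy it. The next proposition holds for every $M_d$ and is proved in Appendix~\ref{app:avg}.

\begin{proposition}\label{pr:acoe}
Under Assumption~\ref{as:stab} there is a sequence $\beta_n\uparrow1$ along which $(1-\beta)V(0)$ converges to a number $\zeta$, and $J-V(0)$ converges pointwise to a function $h$. Replace $J$ by $h$, replace~\eqref{eq:w} by $w(q,b):=Ph(q,\cT b)-\zeta$, and keep the other definitions. Then the following hold.
\begin{enumerate}
\item[(a)] Relations~\eqref{eq:dp}--\eqref{eq:bounds} hold with $\beta=1$. Moreover $V(0)=0$ and $-C\le h(q,b)\le C(1+q^2)$ for a constant $C$. The value of~\eqref{eq:avg} is $\zeta$ from every initial state, and any policy that uses only minimizers attains it.
\item[(b)] For $q\ge1$ we have $z(q)\ge\max\{1,q/\epsilon\}$ and $V(q)\le(q+\bar c)(q+M_d)/\epsilon$. If $M_d=1$, then $z(q)\le q/\epsilon+C$.
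\item[(c)] Let $\lambda>0$, and let $\pi$ be a stationary deterministic policy that is optimal from some initial state. If $\alpha_i>0$, then $\pi$ uses a minimizer at $(i,p_{11})$ and at every state that it can reach from there.
\end{enumerate}
\end{proposition}

From here on, $w,V,Z_u,z,I,D_u,\Psi$ and $m$ denote the average cost quantities unless we say otherwise.

\begin{theorem}\label{th:avg}
Let $M_d=1$ and let Assumption~\ref{as:stab} hold. There are thresholds
\[
\max\{p_{01},p_{11}\}\ge\tau(1)\ge\tau(2)\ge\cdots
\]
such that the policy which transmits exactly when $q\ge1$ and $b\ge\tau(q)$ is optimal for~\eqref{eq:avg}. They satisfy
\[
\tau(q)\le\frac{c_1(\mu_1-\lambda)}{q},\qquad \lim_{q\to\infty}q\,\tau(q)=c_1(\mu_1-\lambda).
\]
\end{theorem}
\begin{IEEEproof}
Since $\lambda<\mu_1<1$, Theorem~\ref{th:disc} applies, and $\tau_{\beta_n}(q)\in(0,b^\star]$ for large $n$. Pass to a subsequence along which $\tau_{\beta_n}(q)\to\tau(q)$ for every $q\ge1$. The limit is non-increasing. Also $D_1(0,\cdot)\ge0$, and for $q\ge1$ we have $D_1(q,b)\ge0$ if $b<\tau(q)$ and $D_1(q,b)\le0$ if $b>\tau(q)$. By continuity, $D_1(q,\tau(q))\le0$. So the stated policy uses only minimizers and is optimal.

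In the discounted problem $I\ge0$ gives $\tau_\beta(q)\le c_1/z(q)$. In the limit, Proposition~\ref{pr:acoe}(b) yields $\tau(q)\le\epsilon c_1/q$. For all large $q$, transmitting is therefore a minimizer on the whole of $\cH$, so that $h(q,\cdot)$ is affine on $\cH$. For such $q$ we get $I(q,\cdot)=0$, and hence $\tau(q)=c_1/z(q)$. Finally, $z(q)=q/\epsilon+O(1)$ by Proposition~\ref{pr:acoe}(b).
\end{IEEEproof}

For $\rho>0$ the policy is a back-off rule. In the slot after an ACK it transmits whenever a packet is waiting. After a NACK it waits until the elapsed time reaches a level, possibly infinite, that is non-increasing in the current backlog. For $\rho<0$ it retransmits immediately after every NACK.

\subsection{Multi-Packet Transmissions}
\begin{theorem}\label{th:multi}
Let $M_d$ be arbitrary and let Assumption~\ref{as:stab} hold. Let $\pi^\star$ be the optimal policy that always uses the largest minimizer.
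\begin{enumerate}
\item[(a)] $\pi^\star$ is of threshold type at every $q\ge\epsilon c_1$. If $c_1\le1$, it is of threshold type at every $q\ge1$.
\item[(b)] Suppose that $M_a=1$, $\rho\ge0$, and $c_{u+1}-c_u\ge c_1$ for all $u<M_d$, as holds for a convex cost. Then $\pi^\star$ is of threshold type at every $q\ge0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We first show that $\pi^\star$ is of threshold type at $q$ whenever $z(q)\ge c_1$. Let $u=\pi^\star(q,b)\ge1$. For $1\le u'<u$, the difference $D_u-D_{u'}$ is non-increasing in the belief, so $D_u\le D_{u'}$ on $[b,1]$. In particular,
\[
D_u(q,1)\le D_1(q,1)=c_1-z(q)\le0 .
\]
Since also $D_u(q,b)\le0$, convexity gives $D_u\le D_0$ on $[b,1]$. So no action below $u$ is better than $u$ on $[b,1]$, and $\pi^\star(q,\cdot)\ge u$ there. Part (a) now follows from Proposition~\ref{pr:acoe}(b).

For (b), take $\beta$ with $\beta(1+c_1)\ge c_1$ and run discounted value iteration from $J_0(q,b)=q/(1-\beta)$. We claim that, for all $b$,
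\begin{equation}\label{eq:ind}
\beta\,[J_n(q+1,b)-J_n(q,b)]\ge c_1\quad(q\ge0),\qquad \Psi_n(q,b)\le(1-b)c_1\quad(q=0,1),
\end{equation}
where $\Psi_n$ is formed from $J_n$. This holds for $n=0$. Assume it for $n$, and form $w$ and $I$ from $J_n$. Then all increments of $w$ in $q$ are at least $c_1$.

For $q\in\{0,1\}$, the function $\phi(b):=(1-b)c_1-\Psi_n(q,b)$ is convex, takes values in $[0,c_1]$ and vanishes at $1$. So it is non-increasing. As $\cT b\le p_{11}$,
\[
b\phi(p_{11})+(1-b)\phi(p_{01})-\phi(\cT b)\le(1-b)c_1 .
\]
Since $M_a=1$, equation~\eqref{eq:I} gives $I(0,b)\le(1-b)c_1$. Hence $\Psi_{n+1}(0,b)\le(1-b)c_1$ by~\eqref{eq:psi}. The same bound holds at $q=1$, because $m(1)$ is attained at $u=1$.

Next let $u$ be a minimizer at $(q+1,b)$; necessarily $u\le q+1$. At $(q,b)$ use the action $\min\{u,q\}$. This bounds $J_{n+1}(q+1,b)-J_{n+1}(q,b)$ from below by
\[
\begin{cases}
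1+c_1,&u\le q,\\
1+c_u-c_{u-1},&u=q+1\ge2,\\
1+c_1+(1-b)[w(1,0)-w(0,0)]-I(0,b),&u=1,\ q=0 .
\end{cases}
\]
Each expression is at least $1+c_1$, which proves~\eqref{eq:ind} for $n+1$.

Let $n\to\infty$, and then let $\beta\to1$ along the sequence of Proposition~\ref{pr:acoe}. We obtain $z(q)\ge c_1$ for all $q\ge1$, so $\pi^\star$ is of threshold type at those $q$. We also obtain $D_1(0,b)\ge bc_1$. Together with $D_1(0,0)=c_1$, this shows that $\pi^\star(0,\cdot)=0$.
\end{IEEEproof}

\section{Counterexamples}\label{sec:counter}
The proof of~\cite[Proposition~3]{DSSS} concludes that an attempt is not optimal once it costs at least a certain lower bound on the cost of idling. That lower bound is smaller than the cost of idling by exactly $I(q,b)$, so the conclusion does not follow. The next theorem shows that the gap cannot be closed when $M_d\ge2$.

\begin{theorem}\label{th:neg}
Each of the following occurs for~\eqref{eq:avg} in a system that satisfies Assumptions~\ref{as:basic} and~\ref{as:stab} and has $\rho>0$ and $\alpha_0,\dots,\alpha_{M_d}>0$.
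\begin{enumerate}
\item[(a)] For any prescribed $M_d\ge2$ and costs $c_1<\dots<c_{M_d}$, no optimal policy is of threshold type at $q=0$.
\item[(b)] For suitable $M_d$ and costs, no optimal policy is of threshold type at $q=1$.
\item[(c)] For $M_d=2$ and $c_u=3u$, no optimal stationary deterministic policy is non-decreasing in $q$.
\end{enumerate}
\end{theorem}

In (a) and (b), a cheap attempt is worthless while the channel is known to be good. Once the belief has decayed, it can prevent an expensive failure when the next batch arrives.

\begin{IEEEproof}
Write $p_{01}=\gamma\mu_1$ and $p_{10}=\gamma\mu_0$, so that $\rho=1-\gamma$. Lemma~\ref{lem:slow} in Appendix~\ref{app:slow} shows that, as $\gamma\to0$ with all other data fixed,
\begin{equation}\label{eq:slow}
I(q,p_{11})\to0,\qquad I(q,\mu_1)=P\Psi(q,\mu_1)+o(1).
\end{equation}
For (a) and (b) it suffices to arrange, at the relevant $q$, that
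\begin{equation}\label{eq:crit}
\text{idling is the only minimizer at $(q,p_{11})$ and is not a minimizer at $(q,\mu_1)$.}
\end{equation}
Indeed, by Proposition~\ref{pr:acoe}(c) an optimal policy then idles at $(q,p_{11})$. If it were of threshold type at $q$, it would idle at all the beliefs $\cT^kp_{11}$, which decrease to $\mu_1$. It can reach these states because $\alpha_0>0$. So idling would be a minimizer at each of them, and by continuity at $(q,\mu_1)$.

\emph{(a)} Since $\bar c>c_1$, we can choose $\mu_1,\eta\in(0,1)$ with $\eta\mu_0\bar c>c_1$. Fix an integer $B\ge M_d(1+\bar c)$. Take positive probabilities $\alpha_0,\dots,\alpha_B$ with $\alpha_B=\eta(1-\alpha_0)$, and with $\alpha_0$ so close to $1$ that $\epsilon>0$. As $\epsilon\le M_d\mu_1$, Proposition~\ref{pr:acoe}(b) gives
\[
\mu_1\,[Z_{M_d}(B)-Z_u(B)]\ge\mu_1\,z(B-M_d+1)\ge\bar c,\qquad 0\le u<M_d .
\]
So $M_d$ is a minimizer at $(B,\mu_1)$ and at $(B,1)$, and~\eqref{eq:psi} gives $\Psi(B,\mu_1)=\mu_0\bar c$.

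For small $\gamma$, idling is the only minimizer at $(0,p_{11})$, by~\eqref{eq:slow}. Suppose that it is also a minimizer at $(0,\mu_1)$. Then $\Psi(0,\mu_1)=I(0,\mu_1)\le c_1$, while~\eqref{eq:slow} gives
\[
(1-\alpha_0)\,I(0,\mu_1)\ge\alpha_B\,\mu_0\bar c-o(1).
\]
For small $\gamma$ this contradicts $\eta\mu_0\bar c>c_1$. So~\eqref{eq:crit} holds at $q=0$.

\emph{(b)} Take $\mu_1=1/2$, $M_d=160$, $c_1=7$, and $c_u=16+u/160$ for $u\ge2$. Let $\alpha_{40}=1-\delta$, and spread the mass $\delta$ evenly over the other points of $\{0,\dots,160\}$. In this part $o(1)$ refers to letting first $\gamma\to0$ and then $\delta\to0$. Thus $\bar c=17$ and $\epsilon=40+o(1)$.

Since $z(q)\ge1$ for $q\ge1$, we have $m(41)\ge Z_{41}(41)-17\ge z(41)+23$. Also $m\ge Z_u-c_u$ for every $u$. Inserting these bounds in~\eqref{eq:psi} gives $\Psi(41,1/2)\ge8$. By~\eqref{eq:slow}, $I(1,1/2)\ge8-o(1)>c_1$. So idling is not a minimizer at $(1,1/2)$.

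It remains to show that $z(1)\le6$, for then $D_u(1,p_{11})\ge1-o(1)$ for all $u\ge1$. Consider two systems with the same arrivals and channel, just after an ACK in slot $0$. The first is empty and follows a $\beta_n$-optimal policy, with $n$ large. Its actions satisfy $u(t)\le\max\{Q(t),1\}$, since larger actions are strictly dominated. The second system holds one packet and copies $u(t)$, with one exception. When $u(t)<M_d$, it raises the action by one, surely in slot $1$ and independently with probability $1/17$ in each later slot. It stops doing so after the first slot $N$ in which a raised action meets a good channel. The second system observes all that the first one does. Its queue is longer by at most one up to slot $N$, and is not longer afterwards.

With probability $1-\delta$ the first system is at $(40,p_{11})$ in slot $1$. There $D_{40}<\min\{D_0,D_1\}$, because $z\ge1$, and so $2\le u(1)\le40$. Hence $\bP(N>1)\le\delta+p_{10}$. The expected extra cost of the second system is at most $1+1/160+17\delta$ in slot $1$, and at most $2$ in each later slot up to $N$.

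Call a slot \emph{slack} if $s(t)=1$ and $u(t)<M_d$. Let $\xi_t\ge0$ be the first system's queue after service in slot $t$, plus $M_d\rho(1-s(t))/\gamma$. A good slot that is not slack removes exactly $M_d$ packets. So, by the computation in~\eqref{eq:drift} below,
\[
\xi_t+\epsilon t-M_d\cdot\#\{\text{slack slots up to }t\}
\]
is a supermartingale. Given $N>1$, the expected number of slack slots among $2,\dots,N$ is at most $17$. Optional stopping gives
\[
\epsilon\,\bE(N-1)\le\bE\big[(\xi_1+17M_d)\mathbf 1\{N>1\}\big]\le18M_d(\delta+p_{10})+M_d\,p_{10}/\gamma=80+o(1).
\]
These bounds do not depend on $n$. Therefore $z(1)\le5+1/160+o(1)$, and~\eqref{eq:crit} holds at $q=1$.

\emph{(c)} Take $\mu_1=1/2$, $\alpha_1=\alpha_2=\alpha_3=\delta$ and $\alpha_0=1-3\delta$. Fix $\gamma$ and let $\delta\to0$. The bounds in Appendix~\ref{app:avg} are uniform in small $\delta$. So, along a subsequence, $(\zeta,h)$ converges to a solution of the average cost equations in which $P$ is the identity and $V(0)=0$. We study this limit.

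The inequality $h(0,\frac12)\le h(0,\frac12)-\zeta$ gives $\zeta=0$. Then $h(0,b)\le h(0,\cT b)$, and by iteration $h(0,b)\le h(0,\frac12)$. If $b$ minimizes $h(0,\cdot)$ over $\cH$, an attempt at $(0,b)$ costs at least $c_1$ more than this minimum. So $h(0,\cT b)=h(0,b)$, and by iteration the minimum also equals $h(0,\frac12)$. Thus $h(0,\cdot)$ is constant on $\cH$ and $I(0,\cdot)=0$. Hence idling is the only minimizer at $q=0$.

Every slot with $q\ge1$ costs at least $1$, and $h(q,\cdot)$ is bounded. Iterating the equations therefore shows that $w(q,b)$ is the least expected total cost of clearing $q$ packets from the next slot on. In particular $V(2)\ge8$, and
\[
w(1,b)=\min_{k\ge1}\big\{k+3+(1-\cT^kb)\,w(1,0)\big\}.
\]
Taking $b=0$ and $b=1$ gives
\[
w(1,0)=\min_{k\ge1}\frac{k+3}{\cT^k0},\qquad z(1)=4+p_{10}\,w(1,0).
\]
Let $k$ attain this minimum, and put $y:=\cT^k0=(1-\rho^k)/2$. With two packets after a NACK, we may attempt one packet every $k$ slots until an ACK arrives. With two packets after an ACK, we may attempt both at once. Hence
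\[
w(2,0)\le z(1)+\frac{2k+3}{y}=z(1)+2w(1,0)-\frac3y,\qquad V(2)\le8+p_{10}\,w(2,0).
\]
It follows that
\begin{equation}\label{eq:gap}
z(1)-z(2)=2z(1)-V(2)\ge\frac\gamma2\Big(\frac3y-z(1)\Big).
\end{equation}

Now let $\gamma\to0$. Trying $\lceil\gamma^{-1/2}\rceil$ in the minimum shows that $p_{10}w(1,0)\le1+o(1)$. On the other hand, $k=\ln(1-2y)/\ln(1-\gamma)$ gives
\[
p_{10}\,w(1,0)\ge\frac{\gamma k}{2y}\ge(1-\gamma)(1+y).
\]
So $y\to0$ and $z(1)\to5$. By~\eqref{eq:gap}, $(z(1)-z(2))/\gamma\to\infty$.

For small $\gamma$, the interval $\big(6/V(2),\,3/z(2)\big)$ thus has length greater than $\gamma$. Its left endpoint lies in $(3/z(1),3/4]\subset(1/2,p_{11})$. The beliefs $\cT^jp_{11}$ decrease to $1/2$ in steps smaller than $\gamma$, so some $b=\cT^jp_{11}$ lies in this interval. At that belief,
\[
D_2(2,b)\le6-bV(2)<0,\qquad (D_2-D_1)(2,b)=3-bz(1)<0,\qquad (D_2-D_1)(3,b)=3-bz(2)>0 .
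\]
These strict inequalities persist for some small $\delta>0$. So does the strict optimality of idling at the states $(0,\cT^ip_{11})$, $i<j$. By Proposition~\ref{pr:acoe}(c), an optimal policy idles at those states. It can therefore reach $(2,b)$ and $(3,b)$, and it uses minimizers there. So it attempts two packets at $(2,b)$ and at most one at $(3,b)$.
\end{IEEEproof}

\section{Conclusion}
With one packet per slot, optimal scheduling over a Gilbert-Elliott channel with ACK/NACK feedback is governed by one non-increasing switching curve. Under the average cost this curve decays like $c_1(\mu_1-\lambda)/q$. With several packets per slot, monotonicity can fail in either state variable, although belief thresholds remain optimal at all $q\ge\epsilon c_1$. Our counterexamples prove strict suboptimality but do not measure it, and it would be useful to bound the loss of the best threshold policy. We also leave open whether convexity of the cost alone gives the threshold property at every $q\ge1$.

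\begin{thebibliography}{99}
\bibitem{DSSS} M.~Dutta, G.~Saha, R.~Singh, and N.~B. Shroff, ``Delay-optimal transmission scheduling policies for time-correlated fading channels,'' arXiv:2511.18048, 2025.
\bibitem{CCLS} X.~Chen, W.~Chen, J.~Lee, and N.~B. Shroff, ``Delay-optimal probabilistic scheduling with arbitrary arrival and adaptive transmission,'' arXiv:1702.08052, 2017.
\bibitem{Borkar} V.~S. Borkar, G.~S. Kasbekar, S.~Pattathil, and P.~Y. Shetty, ``Opportunistic scheduling as restless bandits,'' arXiv:1706.09778, 2017.
\bibitem{JK} L.~A. Johnston and V.~Krishnamurthy, ``Opportunistic file transfer over a fading channel: A POMDP search theory formulation with optimal threshold policies,'' \emph{IEEE Trans. Wireless Commun.}, vol.~5, no.~2, 2006.
\bibitem{LZ} K.~Liu and Q.~Zhao, ``Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~11, 2010.
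\bibitem{NM} J.~Ni\~no-Mora, ``Threshold-indexability of restless bandits with real interval state spaces: A performance-metric verification framework and long-run average analysis,'' arXiv:2607.22557, 2026.
\bibitem{YBS} G.~Yao, A.~M. Bedewy, and N.~B. Shroff, ``Age-optimal low-power status update over time-correlated fading channel,'' arXiv:2012.02958, 2020.
\bibitem{Wang} X.~Wang, S.~Gan, Y.~Huang, X.~Zhao, C.~Xu, and X.~Chen, ``Partially observable restless bandits for age-optimal scheduling over Markov channels,'' arXiv:2605.21016, 2026.
\bibitem{LT} A.~Laourine and L.~Tong, ``Betting on Gilbert-Elliot channels,'' \emph{IEEE Trans. Wireless Commun.}, vol.~9, no.~2, 2010.
\bibitem{AEG} M.~Salehi Heydar Abad, O.~Ercetin, and D.~G\"und\"uz, ``Channel sensing and communication over a time-correlated channel with an energy harvesting transmitter,'' \emph{IEEE Trans. Green Commun. Netw.}, vol.~2, no.~1, 2018.
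\bibitem{APZ} K.~Avrachenkov, A.~Piunovskiy, and Y.~Zhang, ``Threshold structure of optimal policies in restart POMDPs,'' arXiv:2608.10936, 2026.
\bibitem{MS} K.~Mitsuhashi and H.~Sasahara, ``Monotonicity in sensor scheduling for remote state estimation over hidden Markov channels,'' arXiv:2612.40096.
\bibitem{SW} S.~Stidham, Jr. and R.~R. Weber, ``Monotonic and insensitive optimal policies for control of queues with undiscounted costs,'' \emph{Oper. Res.}, vol.~37, no.~4, pp.~611--625, 1989.
\bibitem{BHP} R.~E. Barlow, L.~C. Hunter, and F.~Proschan, ``Optimum checking procedures,'' \emph{J. Soc. Indust. Appl. Math.}, vol.~11, pp.~1078--1095, 1963.
\bibitem{Sennott} L.~I. Sennott, ``Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs,'' \emph{Oper. Res.}, vol.~37, no.~4, pp.~626--633, 1989.
\end{thebibliography}

\appendices
\section{Auxiliary Results for Section~\ref{sec:avg}}\label{app:avg}
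Let Assumption~\ref{as:stab} hold. Below, $C$ denotes constants that depend only on $M_a$, $M_d$, $\bar c$, the channel, and a positive lower bound on $\epsilon$.

\begin{lemma}\label{lem:drain}
Suppose that $q$ packets remain after service in slot $0$, and that $u(t)=M_d$ for $t\ge1$. Let $\sigma$ be the first slot $t\ge1$ with $s(t)=1$ and $Q(t)\le M_d$. For either value of $s(0)$,
\[
\bE\sum_{t=1}^\sigma(Q(t)+\bar c)\le C(1+q^2).
\]
If $s(0)=1$, then $q/\epsilon\le\bE\sigma\le(q+M_d)/\epsilon$, with equality on the left when $M_d=1$ and $q\ge1$.
\end{lemma}
\begin{IEEEproof}
Put $\tilde Q_t:=q+\sum_{j=1}^t(A(j-1)-M_ds(j))$ and
\[
\xi_t:=\tilde Q_t+\frac{M_d\,\rho}{1-\rho}\,(1-s(t)).
\]
Since $\bE[s(t+1)\mid s(t)]=\mu_1+\rho(s(t)-\mu_1)$,
\begin{equation}\label{eq:drift}
\bE[\xi_{t+1}-\xi_t\mid\text{past}]=\lambda-M_d\mu_1=-\epsilon .
\end{equation}
For $t<\sigma$, $\tilde Q_t\ge0$ is the queue after service. Also $\xi_\sigma=\tilde Q_\sigma\in[-M_d,0]$, and $\xi_\sigma=0$ if $M_d=1$ and $q\ge1$. The process $\xi$ has bounded increments and is bounded below up to time $\sigma$. Optional stopping gives $\bE\sigma<\infty$ and $\epsilon\,\bE\sigma=\xi_0-\bE\xi_\sigma$. This proves the claims on $\bE\sigma$.

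By~\eqref{eq:drift}, the drift of $\xi_t^2$ is at most $-2\epsilon\tilde Q_t+C$. Hence $2\epsilon\,\bE\sum_{t<\sigma}\tilde Q_t\le\xi_0^2+C\,\bE\sigma$. The first claim follows, since $Q(t+1)\le\tilde Q_t+M_a$ for $t<\sigma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:acoe}]
In the estimates below, $J$, $w$, $V$ and $z$ are the discounted quantities.

(a) Use the action $M_d$ up to slot $\sigma$ and act optimally afterwards. By Lemma~\ref{lem:drain},
\[
w(q,s)\le C(1+q^2)+\beta V(0),\qquad s\in\{0,1\}.
\]
Hence $(1-\beta)V(0)\le C$. Taking $u=1$ in~\eqref{eq:dp} also gives $J(q,b)-V(0)\le C(1+q^2)$.

For a lower bound, concavity and monotonicity give $J(q,b)\ge bV(0)+(1-b)w(0,0)$. So $w(0,0)\ge\beta[p_{01}V(0)+p_{00}w(0,0)]$. This rearranges to
\[
(1-\beta p_{00})\,[V(0)-w(0,0)]\le(1-\beta)V(0),
\]
and therefore $J-V(0)\ge-C$.

For each $q$, the functions $J(q,\cdot)-V(0)$ are concave and bounded uniformly in $\beta$, so they are equi-Lipschitz on $\cH$. A diagonal argument gives a sequence $\beta_n\uparrow1$ along which they converge on $\cH$ and $(1-\beta_n)V(0)\to\zeta$. By~\eqref{eq:dp} they converge on $[0,1]$. All the stated relations pass to the limit.

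We use the Abelian inequality: for any numbers $x_t\ge0$,
\[
\limsup_{\beta\uparrow1}\,(1-\beta)\sum_t\beta^tx_t\le\limsup_{T\to\infty}\frac1T\sum_{t<T}x_t .
\]
Since $(1-\beta_n)J(q,b)\to\zeta$, no policy has average cost below $\zeta$. If a policy uses only minimizers, then summing~\eqref{eq:dp} shows that its expected cost over $T$ slots is at most $T\zeta+h(q,b)+C$. So it is optimal.

(b) We compare systems with the same arrivals and channel, after an ACK in slot $0$. Let a system with $q-1$ packets copy the optimal actions of a system with $q$ packets. The latter cannot be emptied before slot $\sigma$, so it holds one more packet in each of the slots $1,\dots,\sigma$. Hence $z(q)\ge\bE\sum_{t=1}^\sigma\beta^t$. As $\beta\to1$, this bound tends to $\bE\sigma\ge\max\{1,q/\epsilon\}$.

Next let a system with $q$ packets use $M_d$ up to slot $\sigma$, and then copy the optimal actions of a system that started empty. It can compute those actions, because it has observed all that the other system has. Its extra cost is at most $q+\bar c$ per slot up to $\sigma$, and is non-positive afterwards. So $V(q)-V(0)\le(q+\bar c)(q+M_d)/\epsilon$.

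If $M_d=1$, transmit in every slot until an ACK leaves $q-1$ packets. Lemma~\ref{lem:drain}, applied with one initial packet, gives $V(q)\le(q-1)/\epsilon+C+V(q-1)$.

(c) For a state $x$ put $\nu_n(x):=(1-\beta_n)\sum_t\beta_n^t\,\bP_\pi\big((Q(t),b(t))=x\big)$. Let $\chi_n(x):=D_{\pi(x)}(x)-\min_uD_u(x)\ge0$, computed with discount factor $\beta_n$. Summing~\eqref{eq:dp} shows that $\sum_x\nu_n(x)\chi_n(x)$ equals $1-\beta_n$ times the excess discounted cost of $\pi$. By the Abelian inequality, this tends to $0$. So $\nu_n(x)\to0$ at every state where $\pi$ does not use an average cost minimizer. The same holds at every state from which such a state can be reached, because $\nu_n(x')\ge\beta_n\nu_n(x)\,\bP_\pi(x\to x')$.

The mean $\bar q_n$ of $q$ under $\nu_n$ is bounded. Packets leave only in slots with an ACK, and at most $M_d$ at a time. Summing the queue recursion with weights $\beta_n^{t+1}$ therefore gives
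\[
M_d\sum_q\nu_n(q,p_{11})\ge\beta_n\lambda-(1-\beta_n)\bar q_n .
\]
By Markov's inequality there is a state $x=(q,p_{11})$ with $\nu_n(x)\not\to0$. So $\pi$ uses minimizers at all states reachable from $x$, and has average cost $\zeta$ from each of them.

Suppose that no ACK which leaves the queue empty can be reached from $x$. Since $\lambda>0$, some state $(q',b')$ with $q'\ge1$ can be reached. From there, a packet always remains after service. The same actions, applied from $(q'-1,b')$, then have average cost $\zeta-1$, which contradicts (a). So such an ACK can be reached from $x$, and hence so can every state $(i,p_{11})$ with $\alpha_i>0$.
\end{IEEEproof}

\section{Auxiliary Results for Section~\ref{sec:counter}}\label{app:slow}
\begin{lemma}\label{lem:slow}
Fix $M_d$, the costs, the arrival law and $\mu_1$, with $\epsilon>0$. Let $p_{01}=\gamma\mu_1$ and $p_{10}=\gamma\mu_0$. Then~\eqref{eq:slow} holds for each $q$ as $\gamma\to0$.
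\end{lemma}
\begin{IEEEproof}
Let $\Lambda_k(q)$ be the Lipschitz constant of $\Psi(q,\cdot)$ on the interval
\[
\cT^k[0,1]=\big[\mu_1(1-\rho^k),\ 1-\mu_0(1-\rho^k)\big].
\]
Both $m(q)$ and $Z_u(q)$ lie in $[0,V(q)]$. So~\eqref{eq:psi}--\eqref{eq:bounds} give
\[
\Lambda_k\le V+\bar c+P\Lambda_{k+1},\qquad k\ge0 .
\]
Since $\Psi(q,\cdot)$ is concave on $[0,1]$ with values in $[0,\bar c]$, we also have
\[
\Lambda_k\le\frac{\bar c}{\min\{\mu_0,\mu_1\}\,(1-\rho^k)},\qquad k\ge1 .
\]
Apply the first inequality $k$ times and then the second. The bound on $V$ in Proposition~\ref{pr:acoe}(b) does not depend on $\gamma$, so
\[
\limsup_{\gamma\to0}\gamma\Lambda_0(q)\le\frac{\bar c}{k\min\{\mu_0,\mu_1\}} .
\]
As $k$ is arbitrary, $\gamma\Lambda_0(q)\to0$. The function $\Psi(q,\cdot)$ vanishes at $0$ and $1$, and each of $p_{01}$, $p_{11}$ and $\cT p_{11}$ lies within $2\gamma$ of one of these points. So $\Psi(q,\cdot)$ tends to $0$ at these three beliefs, for every $q$. Now~\eqref{eq:slow} follows from~\eqref{eq:I} and $\cT\mu_1=\mu_1$.
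\end{IEEEproof}

\end{document}
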